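\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\Disc}{Disc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}

\begin{document}

\title{Nearly Maximal Safety-Preserving Control for Linear Systems with Ellipsoidal Constraints: Cubic Cost at Fixed Accuracy over Any Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a safety-preserving controller for continuous-time linear time-invariant (LTI) systems whose state, control and disturbance are each confined to an ellipsoid. Kaynama, Mitchell, Oishi and Dumont obtained such a controller at polynomial cost, with no bound on how much of the discriminating kernel is lost. The controller given here is exactly safe and covers \emph{every} state that is safe with a prescribed relative margin $\varepsilon$. This means that the state stays in the kernel when the constraint is shrunk by the factor $1-\varepsilon$ and a further disturbance of $\varepsilon$ times the speed bound is added. The horizon may be infinite. In total dimension $d$ the cost is $C_\varepsilon d^3$ arithmetic operations offline and $C_\varepsilon d^2$ per sample online, where $C_\varepsilon$ depends on $\varepsilon$ alone. The domain is an intersection of piecewise ellipsoidal sets with at most $C_\varepsilon$ ellipsoids in all, whereas a single piecewise ellipsoidal set may need exponentially many in $d$. The constant $C_\varepsilon$ is doubly exponential in a power of $1/\varepsilon$, so this is a complexity result and not a practical method. We prove that the problem is NP-hard already when $1/\varepsilon$ is polylogarithmic in the dimension. Under the exponential time hypothesis a double exponential is therefore unavoidable.
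\end{abstract}

\section{Introduction}

The controller of a safety-critical system has to keep the state within given limits, using bounded actuation, whatever the disturbance does. It should also leave the input free for other purposes while safety is not threatened. The initial states from which the first requirement can be met form the \emph{discriminating kernel} \cite{CQS}. A synthesis method is judged by how much of this set it recovers, and at what cost.

Grid-based methods \cite{CQS,MBT} recover the kernel to any accuracy, at a cost exponential in the state dimension. Kaynama, Mitchell, Oishi and Dumont \cite{KMOD} made the opposite trade for LTI systems with ellipsoidal constraints. At roughly cubic cost they compute a finite union of ellipsoids. Their main theorem \cite[Theorem~1]{KMOD} states that a two-mode hybrid automaton, of quadratic online cost, keeps every trajectory from this union safe over at least a given finite horizon. The theorem gives no lower bound on the union, which may be empty. The cost grows with the horizon, and an infinite horizon is covered only if an additional sufficient condition happens to hold.

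In this paper we show that, for the same systems, any fixed accuracy is compatible with cubic offline and quadratic online cost, uniformly over all finite and infinite horizons. There are three steps. A discounted convex recursion reduces every horizon to a bounded number of stages without loss of exact safety. Each function in the recursion is then approximated by an optimization problem involving a bounded number of quadratic forms. Finally, the value of that nonconvex problem is approximated by a max--min of boundedly many convex quadratics. ``Bounded'' refers throughout to a bound that depends on the accuracy only.

Section~\ref{S:problem} fixes the problem. Section~\ref{S:abstract} introduces the recursion and the control principle. Sections~\ref{S:offline} and~\ref{S:online} treat the offline and online phases, and the main result is Theorem~\ref{T:main}. Section~\ref{S:examples} gives the lower bounds and Section~\ref{S:conc} concludes. The two longest proofs are in the Appendix.

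\subsection{Other Related Work}

Rungger and Tabuada \cite{RT} compute arbitrarily precise invariant inner approximations for controllable discrete-time systems. The idea of inflating the disturbance by a small ball, so that a finite computation yields exact invariance, is taken from their work. Their set iterations have no polynomial cost bound. Scalable methods developed after \cite{KMOD} use zonotopes \cite{MBB}, implicit invariant sets \cite{ALOT}, or set propagation with the control signal chosen before the disturbance \cite{WA}. They restrict the sets or the policies in advance. We know of no published method that attains every prescribed accuracy on every system of the present class at a cost polynomial in the dimension.

Hopf-type formulas evaluate Hamilton--Jacobi solutions without a grid \cite{CDOY}, but for games the open-loop value and the feedback value agree only under additional conditions \cite{YD}. Max-plus and min--max expansions of value functions were developed by McEneaney \cite{McE07,McE09}. Problems with a fixed number of quadratic constraints can be solved in polynomial time, with an exponent that grows with their number \cite{Barvinok,GP}. Here we need a fixed exponent, and a single formula that is valid for all states.

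On the negative side, verifying control invariance of a polytope given by inequalities is coNP-complete \cite{VH}, and related containment problems are hard to approximate \cite{KSA}. The hardness result below concerns Euclidean ball constraints and a margin that is only inverse polylogarithmic in the dimension.

\subsection{Summary of Contributions}

For LTI systems with ellipsoidal constraints, Theorem~\ref{T:main} keeps the exact safety guarantee of \cite[Theorem~1]{KMOD} and adds three things: 1) the domain contains all states that are safe with relative margin $\varepsilon$; 2) the horizon may be infinite and does not affect the cost; 3) the automaton has a positive dwell time. No stabilizability, controllability or centering of the constraints is assumed. The dependence on the dimension remains cubic offline and quadratic online, with a factor that is doubly exponential in a power of $1/\varepsilon$.

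Both departures from \cite{KMOD} are forced. A union of ellipsoids with the same guarantee can need exponentially many members (Proposition~\ref{P:union}). Under the exponential time hypothesis, no algorithm that is polynomial in the input size avoids a double exponential (Theorem~\ref{T:hard}).

\section{Problem Formulation}\label{S:problem}

Consider an LTI system with state constraint $\K\subset\Real^n$, control set $\U\subset\Real^{m_u}$ and disturbance set $\V\subset\Real^{m_v}$. All three are compact ellipsoids with nonempty interior and arbitrary centers. Put $d:=n+m_u+m_v$. After affine changes of variables, each set is the Euclidean unit ball $\B$ of its space and the dynamics read
\begin{equation}\label{E:sys}
\dot x=f(x,u,v):=Ax+Bu+Gv+c .
\end{equation}
As in \cite{KMOD}, we are given a speed bound $M>0$ with $|f|\le M$ on $\K\times\U\times\V$. One may take $M=\norm A+\norm B+\norm G+|c|$. Conversely, each of these four terms is at most $M$.

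Inputs are measurable. A disturbance strategy maps control signals to disturbance signals. It is \emph{non-anticipative} if, for every $t$, controls that agree a.e.\ on $[0,t]$ receive responses that agree a.e.\ on $[0,t]$. For $\tau=\infty$, read $[0,\tau]$ as $[0,\infty)$.

\begin{defn}[Discriminating Kernel with Margin]
Let $\varepsilon\in[0,1]$ and $\tau\in[0,\infty]$. Consider $\dot x=f(x,u,v)+w$ with disturbance $(v,w)\in\V\times\varepsilon M\B$. The set $\Disc^\varepsilon_\tau$ consists of the initial states from which, against every non-anticipative strategy, some control keeps $x(t)\in(1-\varepsilon)\K$ on $[0,\tau]$. The discriminating kernel is $\Disc_\tau:=\Disc^0_\tau$.
\end{defn}

Suppose a rule fixes the control on each sampling interval from the disturbance on earlier intervals. It can be played, interval by interval, against any non-anticipative strategy. If it is safe against all disturbance signals, the initial state therefore belongs to the kernel.

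Given $\varepsilon\in(0,\frac12]$, we seek a set $\Ss$ with
\begin{equation}\label{E:sandwich}
\Disc^\varepsilon_\tau\subseteq\Ss\subseteq\Disc_\tau
\end{equation}
and a permissive feedback that keeps all trajectories of \eqref{E:sys} from $\Ss$ inside $\K$ on $[0,\tau]$.

\subsection{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\norm\cdot$ for the operator norm, $\oplus$ for the Minkowski sum, and $(\cdot)_+$ for the positive part of a number or of a symmetric matrix. A \emph{piecewise ellipsoidal} set is a finite union of ellipsoids. A \emph{$\zeta$-subgradient} of $W$ at $x\in\B$ is a vector $p$ such that $W(x')\ge W(x)+\inner{p,x'-x}-\zeta$ for all $x'\in\B$.

Costs count arithmetic operations, square roots and comparisons. A symmetric $D\times D$ eigendecomposition is charged $O(D^3)$. Constants in $O(\cdot)$ are absolute. The symbol $C_\varepsilon$ denotes a quantity, not always the same one, that depends only on $\varepsilon$ and satisfies
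\begin{equation}\label{E:Ceps}
C_\varepsilon\le\exp\exp\bigl(O(\varepsilon^{-2}\log^2(1/\varepsilon))\bigr).
\end{equation}

\section{An Abstract Scheme for Safety Analysis \& Control Synthesis}\label{S:abstract}

Rescale time so that $M=1$, and set
\[
h:=\frac{\varepsilon}{20},\qquad r:=1-10h,\qquad \theta:=\frac{h\varepsilon}{8},\qquad \beta:=\frac1{1+\theta/4},\qquad \zeta:=\frac{h\theta}{4}.
\]
Here $h$ is the sampling period, $\beta$ a discount factor and $\zeta$ the numerical tolerance. The Euler step $\Phi(y,u):=y+h(Ay+Bu+c)$ maps $r\B\times\U$ into $\B$.

\subsection{Safety Analysis: A Discounted Convex Recursion}

Let $W_{-1}:=0$ and, for $k\ge0$ and $x\in\Real^n$,
\begin{align}
V_k(x)&:=\min_{|y|\le r,\ |u|\le1}\bigl\{|x-y|+\beta W_{k-1}(\Phi(y,u))\bigr\},\label{E:V}\\
W_k(x)&:=\max_{|v|\le1,\ |w|\le\varepsilon/2}V_k(x+hGv+hw).\label{E:W}
\end{align}
In this fictitious game the controller may move the state from $x$ to $y$, and pays the distance. By induction, $V_k$ and $W_k$ are convex, $1$-Lipschitz and nondecreasing in $k$, and
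\begin{equation}\label{E:order}
(|x|-r)_+\le V_k(x)\le W_k(x).
\end{equation}
Write $W_k=TW_{k-1}$. The operator $T$ is monotone, and $\sup_{\Real^n}|TW-TW'|\le\beta\sup_\B|W-W'|$. The same estimate holds for the map $W_{k-1}\mapsto V_k$. Since $W_0\le1$ on $\B$, both sequences converge uniformly. Their limits $V_\infty,W_\infty$ satisfy \eqref{E:V}--\eqref{E:order} with $\infty-1=\infty$, and
\begin{equation}\label{E:tail}
0\le W_k-W_N\le\beta^N/(1-\beta)\qquad(N\le k\le\infty).
\end{equation}

\begin{prop}\label{P:complete}
Let $0\le k\le\infty$. Then $W_k$ vanishes on $\Disc^\varepsilon_{kh}$. More generally, for $\varepsilon\le\varepsilon_0\le1$ and $\vartheta:=\varepsilon/\varepsilon_0$, it vanishes on
$\D_k:=(1-\vartheta)\Disc_{kh}\oplus\,\vartheta\Disc^{\varepsilon_0}_{kh}$.
\end{prop}

\begin{proof}
The first claim is the case $\varepsilon_0=\varepsilon$. As $\D_\infty\subseteq\D_k$, it suffices to treat finite $k$.

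Let $k\ge1$, $e\in[0,1]$ and $x\in\Disc^e_{kh}$, and hold $(v,w)\in\V\times e\B$ constant on $[0,h]$. Some control keeps the state in $(1-e)\K$ on $[0,h]$ and brings it to a point $x^+\in\Disc^e_{(k-1)h}$. Otherwise the disturbance could continue from each endpoint outside that set with a winning strategy, and would thereby win from $x$. Let $\bar u\in\U$ be the mean of this control. The speed is at most $2$ and $\norm A\le1$, so
\begin{equation}\label{E:onestep}
|x+h(f(x,\bar u,v)+w)-x^+|\le h^2 .
\end{equation}
Now let $x\in\D_k$ and $(v,w)\in\V\times\varepsilon\B$. Apply the above to the two constituents of $x$, with disturbances $(v,0)$ and $(v,w/\vartheta)$, and take the convex combination. This gives \eqref{E:onestep} with some $\bar u\in\U$ and $x^+\in\D_{k-1}$.

Put $\D'_k:=\D_k\oplus hG\V\oplus h\varepsilon\B$. Since $\D_k\subseteq(1-\varepsilon)\B$, we have $\D_k'\subseteq r\B$. Hence $V_0=0$ on $\D'_0$. Suppose $V_{k-1}=0$ on $\D'_{k-1}$, and let $y=x+h(Gv+w)\in\D'_k$. By \eqref{E:onestep},
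\[
|\Phi(y,\bar u)-x^+|\le h^2+h^2|A(Gv+w)|\le3h^2\le h\varepsilon/2 .
\]
Thus $\Phi(y,\bar u)\oplus hG\V\oplus\frac{h\varepsilon}2\B\subseteq\D'_{k-1}$. So $W_{k-1}(\Phi(y,\bar u))=0$ and $V_k(y)=0$. By induction $V_k=0$ on $\D_k'$ for all $k$, and \eqref{E:W} gives $W_k=0$ on $\D_k$.
\end{proof}

\subsection{Control Synthesis: Following a Guide}

If $V_k(x)\le4h$, then $|x|\le1-6h$ by \eqref{E:order}. Consequently,
\begin{equation}\label{E:inside}
V_k(x)\le4h\ \Longrightarrow\ \text{every trajectory from $x$ stays in $\K$, with speed at most $1$, on $[0,h]$.}
\end{equation}
It remains to preserve this level. The plant cannot jump to $y$, but it can apply the control that suits $y$, as in the guide method of Krasovskii and Subbotin \cite{KS}. Half of the fictitious disturbance $w$ absorbs the resulting error. By convexity, the other half pays for the discount.

\begin{prop}\label{P:step}
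Let $1\le k\le\infty$, and suppose that $V_k(x_0)\le2h$ for some $x_0\in\K$. Let $V_k(x)\le4h$, and let the feasible pair $(y,u)$ attain the minimum in \eqref{E:V} to within $2\zeta$. If $u$ is held on $[0,h]$ starting from $x$, then for every disturbance the endpoint $x^+$ satisfies $V_{k-1}(x^+)\le4h$.
\end{prop}

\begin{proof}
Let $\bar v\in\V$ be the mean of the disturbance. By \eqref{E:inside}, $x^+=x+hf(x,u,\bar v)+e$ with $|e|\le h^2/2$. Put $x':=x^++\theta(x^+-x_0)$. Then
\[
x'=(x-y)+\Phi(y,u)+hG\bar v+\bigl[hA(x-y)+e+\theta(x^+-x_0)\bigr].
\]
Since $|x-y|\le4h+2\zeta\le9h/2$, the bracket has norm at most $5h^2+2\theta=h\varepsilon/2$. Therefore
\[
V_{k-1}(x')\le|x-y|+W_{k-1}(\Phi(y,u))\le(4h+2\zeta)/\beta\le4h+2h\theta .
\]
Finally, $x^+=(x'+\theta x_0)/(1+\theta)$ and $V_{k-1}(x_0)\le2h$. Convexity gives $V_{k-1}(x^+)\le(4h+4h\theta)/(1+\theta)=4h$.
\end{proof}

\section{Offline Phase: Approximating the Recursion}\label{S:offline}

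Let $N$ be the least integer with $\beta^N/(1-\beta)\le\zeta/8$, and let $b:=\lceil(8N/\zeta)^2\rceil$. Then $N=O(\varepsilon^{-2}\log(1/\varepsilon))$ and $b=\varepsilon^{-O(1)}$. By \eqref{E:tail}, only $W_0,\dots,W_N$ need to be approximated.

\subsection{A Tree of Costates}

Attach a vector $p_\nu\in\Real^n$ to each node $\nu$ of the complete $b$-ary tree of depth $k$. Denote the root by $o$ and the depth of $\nu$ by $|\nu|$. Let $\bar p_\nu$ be the mean of the vectors at the children of $\nu$, with $\bar p_\nu=0$ at a leaf. Define
\begin{align}
\Gamma(p,\bar p)&:=h|G^\top p|+\tfrac{h\varepsilon}2|p|-r|p-\beta(I+hA)^\top\bar p|-\beta h|B^\top\bar p|+\beta h\inner{c,\bar p},\notag\\
\widehat W_k(x)&:=\max_{|p_\nu|\le1\ \forall\nu}\Bigl\{\inner{p_o,x}+\sum_\nu(\beta/b)^{|\nu|}\,\Gamma(p_\nu,\bar p_\nu)\Bigr\}.\label{E:tree}
\end{align}
The next proof applies Maurey's sampling argument \cite{Pisier} at each stage, much as sparse sampling does for Markov decision processes \cite{KMN}.

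\begin{prop}\label{P:tree}
For every finite $k$, $\ W_k-k/\sqrt b\le\widehat W_k\le W_k$.
\end{prop}

\begin{proof}
Let $\alpha(x)=\inner{\bar p,x}+\alpha_0$ be affine. Write $|x-y|=\max_{|p|\le1}\inner{p,x-y}$ in \eqref{E:V}. The minimax theorem gives
\begin{equation}\label{E:Taffine}
T\alpha(x)=\max_{|p|\le1}\{\inner{p,x}+\Gamma(p,\bar p)\}+\beta\alpha_0 .
\end{equation}
In particular $\widehat W_0=W_0$. Since $r=1-10h$, the function $\Gamma$ is $1$-Lipschitz in each argument.

By \eqref{E:tree}, $\widehat W_{k-1}$ is the maximum of a compact family $\mathcal F$ of affine functions with slopes in $\B$. Splitting the tree at the root and using \eqref{E:Taffine} gives the first identity below. The minimax theorem gives the second:
\[
\widehat W_k(x)=\max_{\alpha_1,\dots,\alpha_b\in\mathcal F}T\Bigl(\frac1b\sum_i\alpha_i\Bigr)(x),
\qquad
T\widehat W_{k-1}(x)=\max_{\alpha\in\conv\mathcal F}T\alpha(x).
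\]
Hence $\widehat W_k\le T\widehat W_{k-1}$. Conversely, given $\alpha\in\conv\mathcal F$, draw $\alpha_1,\dots,\alpha_b\in\mathcal F$ independently with mean $\alpha$. The intercept of their average is unbiased, and its slope has expected error at most $1/\sqrt b$. Taking expectations in \eqref{E:Taffine} gives $\widehat W_k\ge T\widehat W_{k-1}-1/\sqrt b$. The claim follows by induction.
\end{proof}

\subsection{Intersections of Piecewise Ellipsoidal Sets}

Problem \eqref{E:tree} is not concave. Its nonlinear part, however, involves only a bounded number of quadratic forms.

\begin{prop}\label{P:quad}
Let $Q_1=I,Q_2,\dots,Q_m$ be symmetric $D\times D$ matrices of norm at most $1$, and put $q(z):=(\inner{z,Q_iz})_{i=1}^m$. Let $\varphi\colon\Real^m\to\Real$ be $1$-Lipschitz for $\norm\cdot_\infty$, let $\eta\in(0,\frac12]$, and define
\[
g(\ell):=\max_{|z|\le1}\{\inner{\ell,z}+\varphi(q(z))\}.
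\]
There is $E\le\exp((m/\eta)^{O(1)})$, independent of $D$, with the following properties.
\begin{enumerate}[(a)]
\item With $ED^3$ operations and $E$ evaluations of $\varphi$, one can compute at most $E$ strictly convex quadratic functions $R_{ij}$ such that $|\max_i\min_jR_{ij}-g|\le5\eta$ on $\B$.
\item After this, for any $\ell\in\B$, an $11\eta$-subgradient of $g$ at $\ell$ of norm at most $11/\eta$ can be computed with $ED^2$ operations.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix~\ref{A:quad}.
\end{proof}

\begin{cor}\label{C:table}
With $C_\varepsilon d^3$ operations one can compute functions $\widetilde W_0,\dots,\widetilde W_N$, each a max--min of at most $C_\varepsilon$ strictly convex quadratics, with the following property. Put $\widetilde W_k:=\widetilde W_N$ for $k>N$. Then $|\widetilde W_k-W_k|\le\zeta$ on $\B$ for all $0\le k\le\infty$. Moreover, a $\zeta$-subgradient of $W_k$ of norm at most $C_\varepsilon$ can then be computed at any point of $\B$ with $C_\varepsilon d^2$ operations.
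\end{cor}

\begin{proof}
Use the tree of depth $\min\{k,N\}$, which has $J\le b^{N+1}$ nodes, and put $z:=J^{-1/2}(p_\nu)_\nu\in\Real^{nJ}$. For $x\in\B$, the objective in \eqref{E:tree} is $2$-Lipschitz in each $p_\nu$. Subtract $\sum_\nu(|p_\nu|^2-1)_+$ from it and relax the constraints to $|z|\le1$. The maximum is unchanged, because projecting any $p_\nu$ onto $\B$ cannot decrease the new objective.

Each of the $4J$ norms in the terms $\Gamma(p_\nu,\bar p_\nu)$ has the form $(9Jq_i(z))^{1/2}$ with $0\preceq Q_i\preceq I$. Replace it by $(9Jq_i(z)_++\iota^2)^{1/2}$, where $\iota:=\zeta/(32J)$. This changes the objective by at most $\zeta/8$. The result can be written as
\[
\rho\,\bigl(\inner{\ell(x),z}+\varphi(q(z))\bigr),\qquad m=4J+1,\quad\rho=(J/\zeta)^{O(1)},
\]
where $\varphi$ is $1$-Lipschitz and $\ell$ is an injective affine map with $\ell(\B)\subseteq\B$. By \eqref{E:tail} and Proposition~\ref{P:tree}, $|\rho g(\ell(x))-W_k(x)|\le3\zeta/8$ on $\B$.

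Apply Proposition~\ref{P:quad} with $\eta:=\zeta/(44\rho)$, and set $\widetilde W_k:=\rho\max_i\min_jR_{ij}\circ\ell$. The error in the value is less than $\zeta$. If $z$ is the vector from part (b), then $\sqrt J$ times its root block is a subgradient of $W_k$ with error at most $2\cdot3\zeta/8+11\eta\rho=\zeta$. Finally, $D=nJ$ and $\log J=O(\varepsilon^{-2}\log^2(1/\varepsilon))$, which gives \eqref{E:Ceps}.
\end{proof}

Let $\E^k_{ij}$ be the set on which the $(i,j)$th quadratic of $\widetilde W_k$ is at most $h$, and discard it if its interior is empty. The remaining sets are ellipsoids. Define
\begin{equation}\label{E:Sk}
\Ss_k:=\K\cap\bigcap_i\bigcup_j\E^k_{ij}.
\end{equation}
Since $\zeta<h$,
\begin{equation}\label{E:Sbounds}
\{x\in\K\mid W_k(x)=0\}\subseteq\Ss_k\subseteq\{x\in\K\mid W_k(x)\le2h\}.
\end{equation}

\section{Online Phase: Synthesizing the Controller}\label{S:online}

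\subsection{The Sampled Hybrid Controller}

The automaton $H$ has the two modes used in \cite{KMOD}. It also has a counter $k$, which plays the part of their pseudo-time and starts at $k_0:=\lfloor\tau/h\rfloor\in\{0,1,\dots,\infty\}$. At the times $0,h,2h,\dots$, as long as $k\ge1$, it reads the state $x$ and acts as follows.
\begin{itemize}
\item \emph{Performance mode}, if $x\in\Ss_k$. Any measurable input with values in $\U$ is allowed during the next period. The counter may be decremented or left unchanged.
\item \emph{Safety mode}, if $x\notin\Ss_k$. A pair $(y,u)$ that is $2\zeta$-optimal in \eqref{E:V} is computed, $u$ is held during the next period, and the counter is decremented.
\end{itemize}
Once $k=0$, the automaton places no further restriction on the input. We state the result in the original time scale.

\begin{thm}[Nearly Maximal Safety-Preserving Controller]\label{T:main}
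Consider any LTI system with ellipsoidal $\K,\U,\V$ and speed bound $M$, as in Section~\ref{S:problem}. Let $\varepsilon\in(0,\frac12]$ and $\tau\in(0,\infty]$, and put $\Ss:=\Ss_{k_0}$. The following hold with $C_\varepsilon$ as in \eqref{E:Ceps}, independent of the system, of its dimension and of $\tau$.
\begin{enumerate}[(i)]
\item \emph{Safety.} For every $x_0\in\Ss$, every disturbance and every execution of $H$, the trajectory of \eqref{E:sys} stays in $\K$ on $[0,\tau]$.
\item \emph{Accuracy.} $\Disc^\varepsilon_\tau\subseteq\Ss\subseteq\Disc_\tau$.
\item \emph{Permissiveness.} The mode changes only at multiples of $\varepsilon/(20M)$. The safety mode is never selected at a state of $\Disc^\varepsilon_\tau$.
\item \emph{Cost.} The sets \eqref{E:Sk} involve at most $C_\varepsilon$ ellipsoids in all. The offline phase takes $C_\varepsilon d^3$ operations, and each online decision takes $C_\varepsilon d^2$.
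\end{enumerate}
\end{thm}

\begin{proof}
(i) By \eqref{E:order} and \eqref{E:Sbounds}, $V_k(x_0)\le2h$ for all $k\le k_0$. We claim that $V_k(x)\le4h$ for the current state and counter at each sampling time, up to and including the first one with $k=0$. This holds initially. In the safety mode it is preserved by Proposition~\ref{P:step}. In the performance mode $V_k(x)\le2h$, and the state moves by at most $h$ by \eqref{E:inside}. So the next state satisfies $V_{k-1}(x^+)\le V_k(x^+)\le3h$. The claim follows. By \eqref{E:inside}, the trajectory stays in $\K$ for at least $k_0+1$ periods, and these cover $[0,\tau]$.

(ii), (iii) For $k\le k_0$, Proposition~\ref{P:complete} and \eqref{E:Sbounds} give $\Disc^\varepsilon_\tau\subseteq\Disc^\varepsilon_{kh}\subseteq\Ss_k$. The inclusion $\Ss\subseteq\Disc_\tau$ follows from (i), with the input $0$ wherever the input is free.

(iv) Corollary~\ref{C:table} covers the offline phase and the test $x\in\Ss_k$. The objective $F$ in \eqref{E:V} is convex in $a=(y,u)$, and its domain is a product of two balls with squared diameter at most $8$. Since $\Phi$ takes values in $\B$, Corollary~\ref{C:table} supplies subgradients of $F$ with error $\zeta$ and norm at most some $L\le C_\varepsilon$. Run the projected subgradient method with step $s=\zeta/L^2$. For a minimizer $a^*$, the iterates satisfy
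\[
|a_{i+1}-a^*|^2\le|a_i-a^*|^2-2s\bigl(F(a_i)-F(a^*)-\zeta\bigr)+s^2L^2 .
\]
Summing shows that the mean of the first $\lceil8L^2/\zeta^2\rceil$ iterates is $2\zeta$-optimal.
\end{proof}

\subsection{Remarks \& Consequences}

\subsubsection{Other Measures of Accuracy}

\begin{cor}
In the setting of Theorem~\ref{T:main}:
\begin{enumerate}[(a)]
\item If $\varepsilon\le\varepsilon_0\le1$ and $\Disc^{\varepsilon_0}_\tau\ne\emptyset$, then the Hausdorff distance between $\Ss$ and $\Disc_\tau$ is at most $2\varepsilon/\varepsilon_0$.
\item If $\tau<\infty$, $\delta\in(0,1)$ and $\varepsilon\le\delta e^{-M\tau}$, then $\Ss$ contains the discriminating kernel of $(1-\delta)\K$ for the original disturbance set.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Let $x\in\Disc_\tau$, $x'\in\Disc_\tau^{\varepsilon_0}$ and $\vartheta=\varepsilon/\varepsilon_0$. By Proposition~\ref{P:complete} and \eqref{E:Sbounds}, $(1-\vartheta)x+\vartheta x'\in\Ss$. This point is within $2\vartheta$ of $x$.

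(b) The additional disturbance $w$ displaces a trajectory by at most $\varepsilon(e^{M\tau}-1)\le\delta-\varepsilon$. So the kernel in question lies in $\Disc^\varepsilon_\tau$.
\end{proof}

The recursion of \cite{KMOD} keeps the state at distance $M\norm P$ from the complement of $\K$ at the times of a partition $P$ of mesh $\norm P$. It therefore keeps at least half that distance at all times. By (b), $\Ss$ contains their set once $\varepsilon$ is small enough.

\subsubsection{Finite Precision}

To tell $x_0\in\Disc^\varepsilon_\tau$ from $x_0\notin\Disc_\tau$, it suffices to test $x_0\in\K$ and to evaluate $\widetilde W_{k_0}(x_0)$ to within $h/4$. The quadratics of Appendix~\ref{A:quad} are H\"older continuous in their data, with constants polynomial in $1/\eta$. The eigenvectors used there may be those of any nearby symmetric matrix, at a correspondingly small extra error. For rational data in the form \eqref{E:sys}, this decision therefore takes time $C_\varepsilon$ times a fixed polynomial in the input length on a Turing machine.

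\subsubsection{Limitations}

The margin is relative to $M$, so a stiff system needs a small $\varepsilon$ to reach a given absolute margin. The control signal may jump at sampling times. Above all, the bound \eqref{E:Ceps} is far too large for computation, and no numerical experiment is reported.

\section{Worst-Case Examples}\label{S:examples}

The first example shows that no choice of directions or partitions can give a piecewise ellipsoidal set the guarantee \eqref{E:sandwich} at polynomial cost.

\begin{prop}\label{P:union}
Let $n$ be even and $A=\operatorname{diag}(I_{n/2},-I_{n/2})$. Let $B$, $G$ and $c$ vanish, and take $M=1$, $\tau=\ln2$ and $\varepsilon=1/100$. Every piecewise ellipsoidal set satisfying \eqref{E:sandwich} has $e^{\Omega(n)}$ pieces.
\end{prop}

\begin{proof}
Write $x=(x_1,x_2)$. Since $|x(t)|^2$ is convex in $t$,
\[
\Disc_\tau=\{x\mid|x_1|^2+|x_2|^2\le1,\ \ 4|x_1|^2+\tfrac14|x_2|^2\le1\}.
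\]
The disturbance $w$ displaces a trajectory by at most $\varepsilon$, so $\Disc^\varepsilon_\tau\supseteq0.98\Disc_\tau$. This set contains the product of spheres $Z:=\{|x_1|=0.98/\sqrt5,\ |x_2|=1.96/\sqrt5\}$. Give $Z$ the uniform probability measure.

Let $\E\subseteq\Disc_\tau$ be an ellipsoid. Suppose that the $0.01$-neighborhood of $\E\cap Z$ has measure greater than $3/4$. Then for some $x\in Z$, all four points $(\pm x_1,\pm x_2)$ are within $0.01$ of $\E$. The centered ellipsoid $\E_0:=\frac12(\E\oplus(-\E))$ lies in $\Disc_\tau$, so the norm $\norm\cdot_0$ with unit ball $\E_0$ satisfies $\norm y_0\ge\max\{2|y_1|,|y_2|\}$. Moreover, $\E_0$ contains points $y^\pm$ within $0.01$ of $(x_1,\pm x_2)$. The parallelogram law gives the contradiction
\[
1\ge\norm{\tfrac12(y^++y^-)}_0^2+\norm{\tfrac12(y^+-y^-)}_0^2\ge2(0.85)^2 .
\]
Thus $\E\cap Z$ is at distance at least $0.01$ from a set of measure at least $1/4$. By concentration of measure on a product of two spheres \cite[Chapter~2]{Ledoux}, such a set has measure $O(e^{-c_1n})$ for an absolute $c_1>0$. The pieces must cover $Z$, and the claim follows.
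\end{proof}

The second family of examples applies to every algorithm, whatever representation it uses. The exponential time hypothesis (ETH) \cite{IP} asserts that 3-SAT with $s$ variables requires time $2^{\Omega(s)}$.

\begin{thm}[Cost of Accuracy]\label{T:hard}
There is an absolute integer $C_0$ for which the following problem is NP-hard. The input is a rational system \eqref{E:sys} with unit ball constraints, $c=0$ and $A$ Hurwitz, together with a speed bound $M$ and a rational state $x_0$. With $\varepsilon=\lceil\log_2n\rceil^{-C_0}$, the task is to distinguish $x_0\in\Disc^\varepsilon_\infty$ from $x_0\notin\Disc_\infty$.

Consequently, under ETH, no algorithm makes this distinction for all $\varepsilon$ in time $\exp\exp(\varepsilon^{-1/(2C_0)})$ times a polynomial in the input length.
\end{thm}

\begin{proof}
The reduction is given in Appendix~\ref{A:hard}. On its instances, such an algorithm would run in time $\exp\exp(O(\sqrt{\log n}))=\exp(n^{o(1)})$ times a polynomial. This would solve 3-SAT in subexponential time.
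\end{proof}

\section{Conclusions \& Future Work}\label{S:conc}

For LTI systems with ellipsoidal constraints, exact safety and any fixed relative accuracy can be had together at a cost that is cubic in the dimension and independent of the horizon. The price is a doubly exponential dependence on the accuracy, and under ETH it has to be paid. We have not determined the best power of $1/\varepsilon$ inside the double exponential. It also remains to find natural classes of systems for which much smaller costate trees suffice.

\appendix

\section{Proof of Proposition~\ref{P:quad}}\label{A:quad}

Notation introduced in an appendix is local to it. The plan is to make the Lagrangian concave by subtracting a penalty centered at a guessed point, and to show that a short list of guesses serves all $\ell$.

\paragraph{Construction.}
Let $\kappa:=\lceil72m/\eta^2\rceil$ and $\Lambda:=\{\lambda\in\Real^m\mid\norm\lambda_1\le4\}$. For $\lambda\in\Lambda$ put
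\[
H_\lambda:=\sum_i\lambda_iQ_i,\qquad\Pi_\lambda:=(H_\lambda+\eta I)_+,\qquad\Omega_\lambda:=\Pi_\lambda-H_\lambda .
\]
Then $\norm{\Pi_\lambda}\le5$ and $\eta I\preceq\Omega_\lambda\preceq4I$. Let $\pi_1\ge\pi_2\ge\cdots$ be the eigenvalues of $\Pi_\lambda$, padded with zeros. Define
\[
t(\lambda):=\frac2\kappa\sum_{j\le\kappa}\pi_j=\max_{\Sigma\in\mathcal C}\tr\bigl((H_\lambda+\eta I)\Sigma\bigr),\qquad
\mathcal C:=\{\Sigma\mid0\preceq\Sigma\preceq\tfrac2\kappa I,\ \tr\Sigma\le2\}.
\]
The equality follows by diagonalizing $H_\lambda$. It shows that $t$ is convex and $2$-Lipschitz for $\norm\cdot_1$. For $z\in\Real^D$, $y\in[-1,1]^m$ and $|a|\le2$, put
\begin{align*}
L(z,y,\lambda)&:=\varphi(y)+\inner{\lambda,q(z)-y}+t(\lambda),\qquad\psi(z,y):=\min_{\lambda\in\Lambda}L(z,y,\lambda),\\
R_{a,y,\lambda}(\ell)&:=\max_{z\in\Real^D}\bigl\{\inner{\ell,z}+L(z,y,\lambda)-\inner{z-a,\Pi_\lambda(z-a)}\bigr\}\\
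&\phantom{:}=\varphi(y)-\inner{\lambda,y}+t(\lambda)-\inner{a,\Pi_\lambda a}+\tfrac14\inner{\ell+2\Pi_\lambda a,\ \Omega_\lambda^{-1}(\ell+2\Pi_\lambda a)}.
\end{align*}
This is a strictly convex quadratic in $\ell$. The maximizer is $z_\lambda:=\frac12\Omega_\lambda^{-1}(\ell+2\Pi_\lambda a)$, and $|z_\lambda|\le11/\eta$ for $\ell\in\B$.

We have $X_+=\frac12(X+(X^2)^{1/2})$ for symmetric $X$, and $\norm{P^{1/2}-P'^{1/2}}\le\norm{P-P'}^{1/2}$ for $P,P'\succeq0$ \cite[Theorem~X.1.1]{Bhatia}. So a change of $\lambda$ by $\delta\le1$ in $\norm\cdot_1$ changes $\Pi_\lambda$ and $\Omega_\lambda$ by $O(\sqrt\delta)$, and $z_\lambda$ by $O(\eta^{-2}\sqrt\delta)$. It changes each of
\begin{equation}\label{E:three}
R_{a,y,\lambda}(\ell),\qquad\inner{\ell,z_\lambda}+\psi(z_\lambda,y),\qquad L(z,y,\lambda)\ \text{ for }|z|\le11/\eta
\end{equation}
by $O(\eta^{-3}\sqrt\delta)$. Take $\delta$ to be a small absolute multiple of $\eta^8$, so that these three changes are at most $\eta$.

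Let $\Lambda_0\subset\Lambda$ be a $\delta$-net for $\norm\cdot_1$, and let $Y\subset[-1,1]^m$ be an $\eta$-net for $\norm\cdot_\infty$. Grids of size $(m/\eta)^{O(m)}$ suffice. Form a dictionary that contains, for each $\lambda\in\Lambda_0$, orthonormal eigenvectors for the $\min\{\kappa,D\}$ largest eigenvalues of $\Pi_\lambda$, together with their negatives. Let $\mathcal A$ consist of the vectors of norm at most $2$ that equal $\kappa^{-1/2}$ times a sum of at most $\kappa$ dictionary elements, with repetitions allowed.

The index $i$ is $(a,y)\in\mathcal A\times Y$, and the index $j$ is $\lambda\in\Lambda_0$. There are $\exp((m/\eta)^{O(1)})$ triples, and each quadratic costs $O(mD^2+D^3)$ operations. Fix $\ell\in\B$.

\paragraph{Step 1: Gaussian rounding.}
We show that
\begin{equation}\label{E:minorant}
\inner{\ell,z}+\psi(z,y)\le g(\ell)+3\eta\qquad\text{for all }z\in\Real^D,\ y\in[-1,1]^m .
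\end{equation}
Let $z'=z/\max\{1,|z|\}$. Both $|z-z'|$ and $\norm{q(z)-q(z')}_\infty$ are at most $(|z|^2-1)_+$. Since $Q_1=I$, this is at most $\norm{q(z)-y}_\infty$. Hence
\begin{equation}\label{E:exactpen}
\inner{\ell,z}+\varphi(y)\le g(\ell)+3\norm{q(z)-y}_\infty .
\end{equation}
For $\Sigma\in\mathcal C$, let $Z$ be Gaussian with mean $z$ and covariance $\Sigma$, as in the usual rounding of semidefinite relaxations. Then $\Ex q_i(Z)=q_i(z)+\tr Q_i\Sigma$. Put $e_\Sigma:=\norm{\Ex q(Z)-y}_\infty$, so that $|z|^2+\tr\Sigma\le1+e_\Sigma$. We have
\[
\operatorname{Var}q_i(Z)=2\tr(Q_i\Sigma Q_i\Sigma)+4\inner{Q_iz,\Sigma Q_iz}\le\tfrac8\kappa(1+e_\Sigma).
\]
Therefore $\Ex\norm{q(Z)-\Ex q(Z)}_\infty\le(8m(1+e_\Sigma)/\kappa)^{1/2}\le\frac\eta3(1+e_\Sigma)$. Applying \eqref{E:exactpen} to $Z$ and taking expectations gives
\[
\inner{\ell,z}+\varphi(y)\le g(\ell)+4e_\Sigma+\eta .
\]
By the minimax theorem, $\psi(z,y)=\max_{\Sigma\in\mathcal C}\{\varphi(y)-4e_\Sigma+\eta\tr\Sigma\}$. This proves \eqref{E:minorant}.

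\paragraph{Step 2: no guess overestimates.}
Fix $(a,y)$. The map $\lambda\mapsto\operatorname{argmin}_{\lambda'\in\Lambda}L(z_\lambda,y,\lambda')$ has closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\lambda^*$. The penalty is nonnegative, so
\begin{equation}\label{E:fixed}
R_{a,y,\lambda^*}(\ell)\le\inner{\ell,z_{\lambda^*}}+L(z_{\lambda^*},y,\lambda^*)=\inner{\ell,z_{\lambda^*}}+\psi(z_{\lambda^*},y).
\end{equation}
Round $\lambda^*$ to $\Lambda_0$. Then \eqref{E:minorant} gives $\min_{\lambda\in\Lambda_0}R_{a,y,\lambda}(\ell)\le g(\ell)+4\eta$.

\paragraph{Step 3: some guess is good.}
Let $z^*$ attain $g(\ell)$, and take $y\in Y$ within $\eta$ of $q(z^*)$. We choose $a$ by the greedy argument familiar from weak regularity \cite{FK}. Start at $a=0$. While some dictionary element $e$ has $\inner{z^*-a,e}>\kappa^{-1/2}$, add $\kappa^{-1/2}e$ to $a$. Each step lowers $|z^*-a|^2$ by more than $1/\kappa$. So the process ends at some $a\in\mathcal A$ with $|z^*-a|\le1$ and $\inner{z^*-a,e}^2\le1/\kappa$ for all dictionary elements. For every $\lambda\in\Lambda_0$ it follows that
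\[
\inner{z^*-a,\Pi_\lambda(z^*-a)}\le\frac1\kappa\sum_{j\le\kappa}\pi_j+\pi_{\kappa+1}\le t(\lambda).
\]
Taking $z=z^*$ in the definition of $R_{a,y,\lambda}$, we get
\begin{equation}\label{E:good}
R_{a,y,\lambda}(\ell)\ge\inner{\ell,z^*}+\varphi(y)+\inner{\lambda,q(z^*)-y}\ge g(\ell)-5\eta .
\end{equation}
Together with Step 2, this proves (a).

\paragraph{Step 4: subgradients.}
Give each triple $(a,y,\lambda)$ the score $\inner{\ell,z_\lambda}+\min_{\lambda'\in\Lambda_0}L(z_\lambda,y,\lambda')$. This needs only matrix--vector products with stored matrices. By \eqref{E:three}, the score exceeds $\inner{\ell,z_\lambda}+\psi(z_\lambda,y)$ by an amount in $[0,\eta]$. Take the pair $(a,y)$ of Step 3 and the rounding of its fixed point. By \eqref{E:three}, \eqref{E:fixed} and \eqref{E:good}, this triple scores at least $g(\ell)-7\eta$. Hence the best triple, with $z:=z_\lambda$, satisfies $\inner{\ell,z}+\psi(z,y)\ge g(\ell)-8\eta$. Applying \eqref{E:minorant} at any $\ell'\in\B$ gives $g(\ell')\ge g(\ell)+\inner{\ell'-\ell,z}-11\eta$. This proves (b). \qed

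\section{The Reduction for Theorem~\ref{T:hard}}\label{A:hard}

We use the following result \cite{BK}. There is $\gamma_0>0$ such that, given an integer $k$ and a graph of maximum degree $3$ on $m$ vertices, it is NP-hard to distinguish a maximum cut of at most $k$ from one of at least $k+\gamma_0m$.

Add isolated vertices so that $m=2^L\ge4$. Let $\Delta$ be one third of the oriented vertex--edge incidence matrix, so that $\norm\Delta\le1$. For a vector $y$ put $[y]:=\norm y_1/\sqrt{\dim y}\le|y|$. Then
\[
\omega:=\max_{|\xi|\le1}[\Delta\xi]=\max_{p\in\{\pm1\}^m}\frac{|\Delta^\top p|}{\sqrt m}=\frac23\sqrt{\frac{\operatorname{maxcut}}m}.
\]
So, for an absolute rational $\gamma\in(0,1)$ and a given rational $t_0\in[0,1]$, it is NP-hard to distinguish the \emph{low case} $\omega\le t_0-\gamma$ from the \emph{high case} $\omega\ge t_0+\gamma$. We encode this question in a game with $O(L)$ rounds by repeated halving, a device familiar from refereed games \cite{FeigeKilian}. We then embed the game in an LTI system.

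\paragraph{Step 1: a short game.}
Let $S_+y$ and $S_-y$ be the two halves of $y$, each multiplied by $\sqrt2$. Then $[y]=\frac12\sum_\pm[S_\pm y]$ and $|y|^2=\frac12\sum_\pm|S_\pm y|^2$. Put $R:=1/\gamma$.

The disturbance opens with $\xi\in\B$, which defines $y_0:=\Delta\xi$. For $j=0,\dots,L-1$, the control chooses $y_j'\in\Real^{2^{L-j}}$ and numbers $t_j^\pm$. The disturbance then chooses $s_j\in[-1,1]$, and the control chooses $(y_{j+1},t_{j+1})$. The tests are
\[
|y_j-y_j'|\le t_j-\tfrac12(t_j^++t_j^-),\qquad
|(y_{j+1},t_{j+1})-(S_\pm y_j',t_j^\pm)|\le2R(1\mp s_j),\qquad|y_L|\le t_L .
\]

\emph{Low case.} Define convex functions by $F_L(y):=|y|$ and
\[
F_j(y):=\min_{|y'|\le R}\Bigl\{|y-y'|+\tfrac12\sum_\pm F_{j+1}(S_\pm y')\Bigr\}.
\]
Taking $y'=0$ shows $0\le F_j(y)\le|y|$. By backward induction, $F_j(y)\le[y]+|y|^2/R$: take $y'=y$ if $|y|\le R$, and $y'=0$ otherwise. In particular $F_0(y_0)\le t_0$.

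The control plays a minimizer $y_j'$, the numbers $t_j^\pm:=F_{j+1}(S_\pm y_j')$, and then
\[
(y_{j+1},t_{j+1}):=\sum_\pm\tfrac12(1\pm s_j)\,(S_\pm y_j',t_j^\pm).
\]
By convexity this maintains $F_j(y_j)\le t_j$. Both points $(S_\pm y_j',t_j^\pm)$ have norm at most $2R$. So all tests hold, and all moves have norm at most $3R$.

\emph{High case.} The disturbance takes $\xi$ with $[y_0]=\omega$, and then the sign $s_j$ that maximizes $[S_\pm y_j']-t_j^\pm$. If no test is violated by more than $\sigma'$, then $[y_{j+1}]-t_{j+1}\ge[y_j]-t_j-3\sigma'$. The last test gives $\sigma'\ge\gamma-3L\sigma'$. So, whatever the control does, some test is violated by at least $\sigma:=\gamma/(3L+1)$.

\paragraph{Step 2: from cones to balls.}
Each test reads $|P|\le p$, where $P$ and $p$ are affine in the moves, with coefficients of norm $O(1)$. In the low-case play, $|P|$ and $|p|$ are at most an absolute integer $R'$. Add a last disturbance move $e\in\B$, and replace the test by the vector $(e+\kappa P,\,1-\kappa p)$, where $\kappa:=\sigma/(2R'^2)$. The maximum over $e$ of its squared norm is
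\[
2+2\kappa(|P|-p)+\kappa^2(|P|^2+p^2).
\]
In the low case this is at most $2+\kappa\sigma$ for all tests. In the high case it is at least $2+2\kappa\sigma$ for some test.

After padding with unused moves and coordinates, repeating tests, and scaling by constants, we have the following form. There are $J=O(L)$ rounds, with $J\ge2$. In round $j$ the disturbance picks $\xi_j\in\B\subset\Real^{m'}$, where $m\le m'=O(m)$, and the control answers with $\upsilon_j\in\Real^{m'}$. Let $X:=(\xi_j,\upsilon_j)_{j\le J}$. There are $J$ tests $C_iX+c_i$ with $\norm{C_i},|c_i|\le1$. There are also rationals $\vartheta\ge0$ and $g\ge J^{-O(1)}$ with $\vartheta+g\le1$, such that:
\begin{itemize}
\item in the low case, the control can ensure $\max_i|C_iX+c_i|^2\le\vartheta$ with moves in $\B$;
\item in the high case, the disturbance can force $\max_i|C_iX+c_i|^2\ge\vartheta+g$ against arbitrary moves.
\end{itemize}

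\paragraph{Step 3: one time-invariant constraint, with delays.}
Put $\nu:=g/16$, $\rho:=\lceil2J/\nu\rceil$, $\mu_0:=g/(16J\rho)$ and $\mu_1:=1/(2J)$. Define $o_0,o_1>0$ by
\[
o_0^2=1-\mu_0^2\nu^2/2,\qquad o_1^2=1-\mu_1^2(\vartheta+g/2).
\]
Let the signals $\xi(t)\in\Real^{m'}$ and $a(t)=(a^1(t),a^2(t))\in\Real^{2m'}$ vanish for $t\le0$, and for $t\ge0$ let
\[
\dot\xi=\rho(v-\xi),\qquad\dot a=5u-a,\qquad|u|,|v|\le1 .
\]
Let $\chi(t):=(1-|t|)_+$ and $T_i:=4J(i+1)$ for $0\le i\le J$. Put
\[
\widehat X(t):=(a(t+2j))_{j=1}^J,\qquad E(t):=\bigl(a^1(t+2j)-\xi(t+2j-1)\bigr)_{j=1}^J .
\]
The output $z=(z_0,z_1,\dots,z_J,z_*)$ is
\begin{gather*}
z_0(t):=\mu_0E(t-T_0),\qquad z_i(t):=\mu_1\bigl(C_i\widehat X(t-T_i)+c_i\chi(t-T_i)\bigr)\quad(1\le i\le J),\\
z_*(t):=o_0\chi(t-T_0)+o_1\sum_{i\ge1}\chi(t-T_i).
\end{gather*}
The constraint $|z|\le1$ checks at time $T_0$ that $a^1$ has copied the moves of the disturbance. At time $T_i$ it checks the $i$th test.

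\emph{Low case.} The control makes $a$ piecewise linear, with $a(2j)=(\xi(2j-1),\upsilon_j)$ for $1\le j\le J$ and $a=0$ at all other integers. Here $\upsilon_j$ is its winning answer to $\xi(1),\xi(3),\dots,\xi(2j-1)$. Since $|a|,|\dot a|\le\sqrt2$, the input is admissible. On each unit interval it depends only on earlier values of $v$.

The vector $z':=(z_1,\dots,z_J,z_*)$ is piecewise linear with integer nodes. Since $\widehat X(t)=0$ for $|t|\ge2J$, at most one of $z_1,\dots,z_J$ is nonzero at any time. At $T_i$ with $i\ge1$ we have $|z'|^2\le\mu_1^2\vartheta+o_1^2=1-\mu_1^2g/2$. At integers other than $T_0,\dots,T_J$ we have $|z'|^2\le2J\mu_1^2\le\frac12$. At all times $|z_0|^2\le4J\mu_0^2\le\mu_1^2g/4$. By convexity,
\[
|z(t)|^2\le1-\mu_1^2g/4\qquad\text{for }|t-T_0|\ge1 .
\]
For $s:=|t-T_0|\le1$, note that $E(0)=0$ and that $\mu_0E$ is $\frac12$-Lipschitz. Hence $|z(t)|\le(1-s)o_0+s/2\le o_0$.

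\emph{High case.} On $[2j-2,2j)$ the disturbance holds $v=\xi_j$, its winning answer to the moves $\upsilon_i:=a^2(2i)$, $i<j$. After time $2J$ it plays $0$. This strategy is non-anticipative, and $|\xi(2j-1)-\xi_j|\le2e^{-\rho}\le\nu/J$.

If $|E(0)|\ge\nu$, then $|z(T_0)|^2\ge1+\mu_0^2\nu^2/2$. Otherwise $|\widehat X(0)-X|\le2\nu$. Then some $i$ has $|C_i\widehat X(0)+c_i|^2\ge\vartheta+g-4\nu=\vartheta+3g/4$, and so $|z(T_i)|^2\ge1+\mu_1^2g/4$.

Thus there is $\delta\ge J^{-O(1)}$ such that the control ensures $\sup_t|z|\le1-\delta$ in the low case, while the disturbance forces $\sup_t|z|\ge1+\delta$ in the high case.

\paragraph{Step 4: removing the delays.}
For all inputs, the signal $\alpha(t):=(\xi(t),a(t),\chi(t+1))$ is bounded by $6$ and is $3\rho$-Lipschitz on $\Real$. Its last component vanishes for $t\ge0$. The output $z(t)$ is a fixed linear function, of norm $J^{O(1)}$, of $\alpha(t-1),\dots,\alpha(t-\bar T)$, where $\bar T:=T_J+1$.

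We use Erlang's method of stages. For an integer $s\ge1$, let $\alpha_0:=\alpha$ and
\[
\dot\alpha_k=s(\alpha_{k-1}-\alpha_k),\qquad\alpha_k(0)=\alpha(-k/s),\qquad1\le k\le s\bar T .
\]
Let $\mathsf N$ be a Poisson process of rate $s$. Let $t^*$ be the smaller of $t$ and the time at which $\mathsf N$ reaches $k$. Conditioning on the first jump shows that
\[
\alpha_k(t)=\Ex\,\alpha\bigl(t-k/s+(\mathsf N(t^*)-st^*)/s\bigr).
\]
By optional stopping, $\Ex(\mathsf N(t^*)-st^*)^2=\Ex\mathsf N(t^*)\le k$. Hence $|\alpha_k(t)|\le6$ and $|\alpha_k(t)-\alpha(t-k/s)|\le3\rho\sqrt{\bar T/s}$ for all $t\ge0$.

Take $s=J^{O(1)}$ large enough. Replace each $\alpha(t-k)$ by $\alpha_{sk}(t)$, and round the coefficients of the output to rationals. This gives an output $\hat z=\widetilde C\tilde x$ of the state $\tilde x:=(\xi,a,\alpha_1,\dots,\alpha_{s\bar T})$, with $|\hat z-z|\le\delta/4$ for all inputs and all $t\ge0$.

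The state matrix $\widetilde A$ of $\tilde x$ is a direct sum of copies of three cascades. Each cascade has at most $s\bar T+1$ first-order lags, with unit static gain and rates at least $1$. The entries of $e^{\widetilde At}$ are therefore nonnegative, with integrals at most $1$. It follows that $\int_0^\infty\norm{e^{\widetilde At}}\,dt\le3(s\bar T+1)^2$.

Choose a rational $\iota\ge J^{-O(1)}$ such that $\iota|\tilde x|\le\delta/4$ along all trajectories. The final state is $x:=(\iota\tilde x,\hat z)$. Here $\hat z$ is made a state variable through
\[
\tfrac{d}{dt}(\hat z-\widetilde C\tilde x)=-(\hat z-\widetilde C\tilde x),\qquad\hat z(0)=\widetilde C\tilde x(0).
\]
This is a rational system \eqref{E:sys} with $c=0$ and a rational initial state $x_0$. It is computable in polynomial time, and $m\le n\le mJ^{O(1)}$. Its matrix $A$ is similar to $\operatorname{diag}(\widetilde A,-I)$ through a matrix of condition number $J^{O(1)}$. So $A$ is Hurwitz, $\int_0^\infty\norm{e^{At}}\,dt\le J^{O(1)}$, and we may take $M=J^{O(1)}$.

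In the high case the disturbance forces $|x|\ge1+3\delta/4$ at some time, so $x_0\notin\Disc_\infty$. In the low case the control of Step 3, regarded as a function of the past of $v$ alone, ensures $|x|\le1-\delta/2$ when $w=0$. An additional disturbance $|w|\le\varepsilon M$ displaces $x$ by at most $\varepsilon J^{O(1)}$. Hence $x_0\in\Disc^\varepsilon_\infty$ for all $\varepsilon\le J^{-C}$, where $C$ is absolute. Since $J=O(\log n)$, this includes $\varepsilon=\lceil\log_2n\rceil^{-C_0}$ for a suitable $C_0$. \qed

\end{document}
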